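# Controlling for unobservables when friendships depend on the outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons among friends can remove unobserved confounding, provided that friendships are unrelated to treatment and outcomes once the confounders are fixed. This paper drops that proviso. Links are asymptotically homophilic in the confounders, but they may also depend in an unknown way on treatment, outcomes, and latent traits correlated with them. Under a mixing condition, a diffusion of outcomes along the network consistently estimates the average treatment effect, even with bounded degrees. I derive the minimax rate, including the exact constant in its exponent, when the mean degree is $o(\ln n)$. It is slower than every power of $n$. With polylogarithmic degrees, distance-based links, and up to three confounders, the estimator attains the efficiency bound of a researcher who observes the confounders. When the additional sorting is on treatment and a discrete outcome only, friends in common restore the parametric rate for a weighted effect at bounded degree.

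## 1 Introduction

Friends tend to be alike in ways that surveys do not record. Starck (2025) turns this fact into a method for causal inference. Under his *asymptotic homophily*, people become more selective as the pool of potential friends grows, so that friends eventually share the same confounders. Treated and untreated friends can then be compared.

The argument also requires that links be independent of treatment and outcomes given the confounders. Popularity may vary across people, but it must be irrelevant to the outcome (Starck, 2025, Section 2.2 and Remark 2.1). This is demanding when the network is recorded together with the outcome. Students choose friends by their grades (Flashman, 2012; Smirnov and Thurner, 2017), and interventions reshape networks (Comola and Prina, 2021). Friendship is then a collider, and conditioning on it creates bias even in a randomized experiment.

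Can a network still control for confounders when it is itself a consequence of the treatment and the outcome? I show that it can. No instrument, pre-treatment network, or parametric link function is needed. The method rests on two facts. First, links are undirected, so an exchange of outcomes along links preserves population means, whoever links with whom. Second, selectivity grows with the pool only in the confounders. Repeated exchanges therefore erase every other trait long before they mix people with different confounders.

I then determine what this robustness costs. Let $\lambda_n$ be the order of the mean degree. If $\lambda_n=o(\ln n)$, the minimax error for the Average Treatment Effect (ATE) is

$$
\exp\left\{-(\gamma+o(1))\frac{\ln n}{\ln(\ln n/\lambda_n)}\right\},
$$

where $\gamma$ is an explicit function of the strength of sorting. The lower bound needs only a scalar popularity that is correlated with the outcome. It holds with a constant treatment effect, and even if the confounders of everyone who has a friend are revealed. If $\lambda_n\gg\ln n$, polynomial rates return. If $\lambda_n\gg\ln^4n$ and the smoothing bias is negligible, endogeneity of the network has no first-order cost.

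Finally, I show that the slow rate comes from sorting on *unobserved* traits. If the additional sorting is on treatment and outcome alone, paths of length two reveal it and it can be weighted away.

**Related literature.** Networks serve as proxies for unobservables in Veitch, Wang and Blei (2019), Auerbach (2022), McFowland and Shalizi (2023), and Starck (2025). In these papers, the traits on which the network matches people are valid controls. Here they may include the outcome, so recovering a person's linking type and conditioning on it would be invalid. Comola and Prina (2021) and Gao (2024) allow links to respond to a randomized treatment, using linear models and a pre-treatment network. Liu (2026) also allows this response, but assumes that potential outcomes are independent of treatment and links given observed covariates. To my knowledge, neither consistency nor minimax rates have been established with latent confounders and a single sparse network that depends on outcomes.

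The tools have several sources. Mean-preserving averaging is standard in consensus algorithms (Xiao and Boyd, 2004), and its Chebyshev acceleration is classical (Golub and Varga, 1961). Golub and Jackson (2012) show that homophily slows averaging across groups. Respondent-driven sampling corrects the degree bias of random walks (Volz and Heckathorn, 2008). The main lower bound adapts the moment matching used for unseen species (Wu and Yang, 2019) and is related to nonidentifiability in capture–recapture (Link, 2003). The variance calculation resembles those for particle systems (Del Moral, 2004).

## 2 Controlling for unobservables with an endogenous network

### 2.1 Notation and baseline assumptions

Individuals $i=1,\dots,n$ have i.i.d. types $\xi_i=(X_i,V_i)$ with law $P$. The confounder $X_i$ lies in the torus $\mathbb R^d/\mathbb Z^d$, which avoids boundary effects. Differences are represented in $[-1/2,1/2)^d$.

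The variable $V_i$ takes values in an arbitrary standard Borel space. It contains the treatment $T_i\in\{0,1\}$ and the outcome $Y_i$. It may also contain unobserved mediators, outcome shocks, or popularity. The researcher observes only $(T_i,Y_i)_{i\le n}$ and an undirected network $W$.

Let $f(x,v)$ be the density of $P$ with respect to $dx\,dv$, where $dv$ is a $\sigma$-finite measure, and let $f(x)$ be the density of $X$. Write $1_t$ for the indicator of $T=t$, and set

$$
p_t(x)=\mathbb P[T=t\mid X=x],\qquad \mu_t(x)=\mathbb E[Y\mid X=x,T=t].
$$

The friends of $i$ with treatment $t$ form the set $\mathcal N_t(i)$. The norm $\|\cdot\|_{C^2}$ is the largest supremum norm among the $x$-derivatives of order at most two.

**Assumption 2.1 (Causal inference).** $Y_i=Y_i(T_i)$, $Y_i(t)\in[0,1]$, and $(Y_i(0),Y_i(1))$ is independent of $T_i$ given $X_i$.

Hence $\mathrm{CATE}(x)=\mu_1(x)-\mu_0(x)$ and $\mathrm{ATE}=\mathbb E[\mathrm{CATE}(X)]$. Outcomes may affect links, but links do not affect outcomes.

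**Assumption 2.2 (Smoothness).** Each $f(\cdot,v)$ is twice continuously differentiable, and $\int\|f(\cdot,v)\|_{C^2}\,dv\le H$.

### 2.2 Network formation

Let $\eta_{ij}=\eta_{ji}$ be independent uniform shocks, independent of the types. Links follow

$$
W_{ij}=1\iff \eta_{ij}\le g\big(s_n(X_i-X_j),V_i,V_j\big),\tag{1}
$$

where $g$ is an unknown function with values in $[0,1]$.

**Assumption 2.3 (Asymptotic homophily).**

a) $s_n\to\infty$, and $\lambda_n=ns_n^{-d}$ is bounded away from zero.

b) $g(u,v,v')=g(-u,v',v)\le g^+(u)$, where $\int(1+\|u\|^2)g^+(u)\,du\le H$.

The link function is *centered* if $\int u\,g(u,v,v')\,du=0$ for all $v,v'$. This holds whenever the confounders enter through their distance. Set $\ell=2$ for centered link functions and $\ell=1$ otherwise. Starck's regular asymptotic homophily corresponds to $g(u,v,v')=g(\|u\|)$.

Sorting on $V$ is summarized by the symmetric affinity $Q(v,v')=\int g(u,v,v')\,du$. It may be strong, but it must stop short of segregation.

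**Assumption 2.4 (Mixing).** There are constants $0<a<b$ such that the following hold for all $x$ and $t$.

a) For every $v$, $\;a\le\int Q(v,v')1_t(v')f(x,v')\,dv'\le b$.

b) If $V,V'$ are independent draws given $(X,T)=(x,t)$, then for every bounded $\varphi$,

$$
a\,\mathbb V[\varphi(V)]\le\frac{f(x)p_t(x)}{2}\,\mathbb E\big[Q(V,V')(\varphi(V)-\varphi(V'))^2\big]\le b\,\mathbb V[\varphi(V)].
$$

Part a) says that, asymptotically, everyone expects between $a\lambda_n$ and $b\lambda_n$ friends in each treatment arm. It implies overlap, since $f(x)p_t(x)\ge a/H$ and $f(x)\le H$. Part b) says that no subgroup of an arm keeps to itself. Both hold if

$$
a\le f(x)p_t(x)Q(v,v')\le b\quad\text{for all }x,t,v,v'.\tag{2}
$$

Below, $C$ and $c$ are positive constants that depend only on $a,b,H,d$.

**Remark 2.1.** Suppose that $T$ and $Y$ are independent fair coins, independent of $X$, so that the effect is zero. Let links have probability $A_iA_jg(s_n\|X_i-X_j\|)$, where $A=1$ if $T=Y=1$ and $A=1/2$ otherwise. A treated friend has mean outcome $2/3$, while an untreated friend has mean outcome $1/2$. The comparison of friends is off by $1/6$, however many friends there are.

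### 2.3 Sorting on unobserved traits

#### 2.3.1 The diffusion estimator

Choose a number of rounds $1\le K<n$ and constants $c_1,\dots,c_K\in[a,2b]$. Draw disjoint batches $I_1,\dots,I_{K+1}$ of size $m=\lfloor n/(K+1)\rfloor$ uniformly at random.

Fix an arm $t$ and start from $\hat Y_0(i)=Y_i$. In round $k$, every individual in a batch later than $I_k$, treated or not, updates according to

$$
\hat Y_k(i)=\hat Y_{k-1}(i)+\frac{n}{m\lambda_nc_k}\sum_{j\in\mathcal N_t(i)\cap I_k}\big(\hat Y_{k-1}(j)-\hat Y_{k-1}(i)\big).\tag{3}
$$

Let $\hat\theta_t$ be the mean of $\hat Y_K(i)$ over $I_{K+1}$. The estimator $\widehat{\mathrm{ATE}}$ is the average of $\hat\theta_1-\hat\theta_0$ over $R\ge1$ independent draws of the batches.

The sum in (3) is not divided by the individual's own degree, since that would produce popularity-weighted means. Fresh batches make each round unbiased for the corresponding population update. When degrees are small, the coefficient in (3) can exceed one. Those who have friends then overshoot, which compensates in expectation for those who have none.

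Let $q_K(z)=\prod_{k\le K}(1-z/c_k)$, and write $\|q\|=\max_{[a,b]}|q|$ for any polynomial $q$.

**Lemma 2.1.** *Under Assumptions 2.1–2.4 and for large $n$, the root mean square error (RMSE) of $\widehat{\mathrm{ATE}}$ is at most*

$$
CK^2\|q_K\|+C^Ks_n^{-\ell}+C^K(1+K/\lambda_n)^{K/2}n^{-1/2}.\tag{4}
$$

*If $c_k=2b$ for all $k$, it is at most*

$$
CK^2\|q_K\|+CK^3s_n^{-\ell}+CK^2e^{CK^2/\lambda_n}n^{-1/2}.\tag{5}
$$

With $c_k=2b$, we have $\|q_K\|=\rho^K$ for $\rho=1-a/(2b)$. The estimator is therefore consistent whenever $K$ grows slowly enough. This requires only an upper bound on expected degrees.

Two choices are used below.

- *Chebyshev tuning:* $c_k=\frac{a+b}{2}+\frac{b-a}{2}\cos\frac{(2k-1)\pi}{2K}$.
- *Constant tuning:* $c_k=2b$ and $K=\lceil(2b/a)\ln n\rceil$, so that $\rho^K\le1/n$.

#### 2.3.2 Minimax rates

Let $\mathcal R_n$ be the minimax RMSE for the ATE over all models that satisfy Assumptions 2.1–2.4 with given $a,b,H,d,s_n$. Define

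$$
\gamma=\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad K_n=\frac{\ln n}{\ln(\ln n/\lambda_n)}.
$$

**Theorem 2.1 (Minimax rates).** *Suppose that $H$ is sufficiently large given $a,b,d$.*

*a) If $\lambda_n=o(\ln n)$, then*

$$
\mathcal R_n=\exp\{-(\gamma+o(1))K_n\},
$$

*and Chebyshev tuning attains this rate. The lower bound holds with binary outcomes, a constant CATE, and link probabilities $A_iA_j\mathbf 1\{s_n\|X_i-X_j\|\le r\}$, where $A_i$ is independent of $(X_i,T_i)$. It still holds if $X_i$ is revealed for everyone who has a friend.*

*b) If $\lambda_n/\ln n\to\infty$, then*

$$
c\,(n^{-1/2}+s_n^{-1})\le\mathcal R_n\le n^{o(1)}(n^{-1/2}+s_n^{-1}),
$$

*and constant tuning attains the upper bound.*

With bounded degrees, the rate is $n^{-(\gamma+o(1))/\ln\ln n}$. This is faster than every power of $\ln n$ and slower than every power of $n$. Because the CATE is constant in the lower bound, switching to a weighted effect does not help. Thus the root-$n$ result of Starck (2025, Theorem 2.3) for the giant component has no uniform analogue once popularity may be related to outcomes.

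The number $K_n$ enters the two bounds for different reasons. It is the number of rounds that (3) can sustain before its variance explodes. To first order, it also bounds the number of potential friends that anyone has, so the network reveals only about $K_n$ moments of popularity. These moments cannot rule out that a fraction of about $e^{-\gamma K_n}$ of the population never links at all.

#### 2.3.3 ATE inference

With somewhat larger degrees, the same estimator is efficient.

**Theorem 2.2 (Efficiency).** *Suppose that Assumptions 2.1–2.4 hold, $\lambda_n/\ln^4n\to\infty$, and $\sqrt n\,s_n^{-\ell}\ln^3n\to0$. Use constant tuning with $R/\ln^2n\to\infty$. Then, uniformly over the model,*

$$
\widehat{\mathrm{ATE}}=\frac1n\sum_{i=1}^n\left[\mathrm{CATE}(X_i)+\frac{T_i(Y_i-\mu_1(X_i))}{p_1(X_i)}-\frac{(1-T_i)(Y_i-\mu_0(X_i))}{p_0(X_i)}\right]+o_{L^2}(n^{-1/2}).
$$

*Hence $\sqrt n(\widehat{\mathrm{ATE}}-\mathrm{ATE})\overset d\to\mathcal N(0,\Sigma)$, where*

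$$
\Sigma=\mathbb E\left[\frac{\mathbb V[Y(1)\mid X]}{p_1(X)}+\frac{\mathbb V[Y(0)\mid X]}{p_0(X)}\right]+\mathbb V[\mathrm{CATE}(X)].
$$

This is Hahn's (1998) bound for observed $X$, although (3) never estimates a propensity score. For centered link functions and polylogarithmic degrees, the bias condition holds when $d\le3$.

Inference needs no variance estimator. Split the sample into a fixed number $J\ge2$ of equal groups and apply the estimator to each induced network, with $\lambda_n/J$ in place of $\lambda_n$. The estimates are independent and their mean is efficient. If $\Sigma>0$, their $t$-statistic is asymptotically Student with $J-1$ degrees of freedom, as in Ibragimov and Müller (2010).

**Remark 2.2.** I do not determine the exact exponent when $\lambda_n\asymp\ln n$, or the smallest degree that permits efficiency. The $s_n^{-1}$ lower bound uses a link function that is not centered. Whether $s_n^{-2}$ can be improved for centered link functions is also left open.

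### 2.4 Sorting on treatment and outcome only

Suppose now that $V=(T,Y)$ takes finitely many values. Count pairs with a friend in common:

$$
N(v;v',v'')=\sum_{i,j,k\text{ distinct}}W_{ij}W_{ik}\mathbf 1\{V_i=v,V_j=v',V_k=v''\}.
$$

Three people with the same confounder are exchangeable. Changing which of them is the common friend therefore changes this count only through $Q$. Ratios of counts eliminate the latent distribution, in the spirit of Graham's (2017) comparisons of subgraphs. For a reference value $o$, define

$$
\hat Q(v,v')=\frac{N(v;o,v')\,N(v';o,o)}{N(o;v,v')\,N(o;o,v')},
$$

$$
\widehat{\mathrm{WATE}}=\frac{\sum_{i,j}W_{ij}T_i(1-T_j)(Y_i-Y_j)/\hat Q(V_i,V_j)}{\sum_{i,j}W_{ij}T_i(1-T_j)/\hat Q(V_i,V_j)}.
$$

**Theorem 2.3.** *Suppose that Assumptions 2.1–2.3 hold, $V=(T,Y)$ takes finitely many values, and $Q$ and $f(x,v)$ are positive. Then $\hat Q=Q/Q(o,o)+O_p(n^{-1/2}+s_n^{-\ell})$ and*

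$$
\widehat{\mathrm{WATE}}=\frac{\mathbb E[f(X)p_1(X)p_0(X)\,\mathrm{CATE}(X)]}{\mathbb E[f(X)p_1(X)p_0(X)]}+O_p(n^{-1/2}+s_n^{-\ell}).
$$

With bounded degrees, centered links, and $d\le4$, a constant effect is thus estimable at the parametric rate. By Theorem 2.1a), one unobserved popularity variable is enough to rule out every uniform polynomial rate.

## Appendix A: Proofs

### A.1 Population operators

Fix $t$ and drop the subscripts on $s_n$ and $\lambda_n$. Let $w(\xi,\xi')$ be the link probability in (1). For bounded $\varphi$, define

$$
G\varphi(\xi)=s^d\int w(\xi,\xi')\varphi(\xi')P(d\xi'),\qquad
\bar G\varphi(x,v)=\int Q(v,v')\varphi(x,v')f(x,v')\,dv'.
$$

Both operators are symmetric in $L^2(P)$ and have norm at most $H^2$ on bounded functions.

Substitute $x'=x-u/s$ in $G\varphi$. Extending the $u$-integral to $\mathbb R^d$ costs at most $Cs^{-2}\|\varphi\|_\infty$, by the second moment of $g^+$. Now expand $(\varphi f)(x-u/s,v')$ around $x$. The linear term integrates to zero when $g$ is centered, so

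$$
\|(G-\bar G)\varphi\|_\infty\le Cs^{-\ell}\|\varphi\|_{C^2}.\tag{6}
$$

In particular, $G1_0\le2b$ and $G1_1\le2b$ for large $n$.

Set $\delta=G1_t$, $L\varphi=\delta\varphi-G(1_t\varphi)$, and $S_k=I-L/c_k$. The adjoint of $S_k$ is

$$
S_k^*\omega=(1-\delta/c_k)\omega+1_t\,G\omega/c_k.
$$

Define

$$
\varphi_0=Y,\quad\varphi_k=S_k\varphi_{k-1},\qquad\omega_K=1,\quad\omega_{k-1}=S_k^*\omega_k.
$$

Bars denote the same objects built from $\bar G$. The barred operators act separately at each $x$.

**Lemma A.1.**

*a) $\|\omega_k\|_\infty\le C^K$ and $\|\varphi_k-\bar\varphi_k\|_\infty\le C^Ks^{-\ell}$.*

*b) If all $c_k=2b$, then $\varphi_k,\bar\varphi_k\in[0,1]$, $\omega_k\in[0,K+1]$, and $\bar\omega_k\in[0,C]$. Moreover,*

$$
\|\bar\varphi_k\|_{C^2}\le CK^2,\qquad\|\varphi_k-\bar\varphi_k\|_\infty\le CK^3s^{-\ell},
$$

$$
\|\bar\omega_k\|_{C^2}\le CK^5,\qquad\|\omega_k-\bar\omega_k\|_\infty\le CK^7s^{-\ell}.
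$$

*c) If $q$ has degree at most $K$ and $q(0)=1$, then for bounded $\varphi$ and all $(x,v)$,*

$$
\big|q(\bar L)\varphi(x,v)-\mathbb E[\varphi\mid X=x,T=t]\big|\le CK^2\|q\|\,\|\varphi\|_\infty.
$$

*Proof.* Let $B\ge1$ bound the operator norm, on bounded functions, of every product of consecutive $S_k$ and of every product of consecutive $\bar S_k$. By Assumption 2.2, the first two $x$-derivatives of the operator $\bar S_k$ have norm at most $C$. Since $\varphi_0$ does not depend on $x$, Leibniz's rule gives $\|\bar\varphi_k\|_{C^2}\le CK^2B^3$. The identity

$$
\varphi_k-\bar\varphi_k=\sum_{j\le k}S_k\cdots S_{j+1}(S_j-\bar S_j)\bar\varphi_{j-1}
$$

and (6) then give $\|\varphi_k-\bar\varphi_k\|_\infty\le CK^3B^4s^{-\ell}$. The same argument applies to $\omega_k$, with $B$ bounding products of adjoints. Taking $B=C^K$ proves a).

For b), all the operators $S_k,\bar S_k$ and their adjoints preserve positivity. Since $S_k1=\bar S_k1=1$, we may take $B=1$ for $\varphi_k$. Under repeated application of an adjoint to $1$, values outside arm $t$ stay at most $1$. The supremum therefore increases by at most $\sup G1_{1-t}/(2b)\le1$ per step, and likewise with bars. So we may take $B=K+1$ for $\omega_k$.

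To bound $\bar\omega_k$, note that $\bar S_k1=1$ implies $\int\bar\omega_k(x,v)f(x,v)\,dv=f(x)$. Thus $\bar G\bar\omega_k\le H^2$ and $\bar\omega_{k-1}\le\rho\,\bar\omega_k+H^2/(2b)$, which gives $\bar\omega_k\le C$.

For c), fix $x$. Because $\bar L$ annihilates constants, we may assume that $\mathbb E[\varphi\mid x,t]=0$. On arm $t$, $\bar L$ restricts to a self-adjoint operator $L_t$ on $L^2$ of the conditional law of $V$. Its quadratic form is the middle expression in Assumption 2.4b). Its spectrum on mean-zero functions thus lies in $[a,b]$.

Fix $v$ in either arm and put $z_0=\bar\delta(x,v)\in[a,b]$. Let $\tilde q(z)=(q(z_0)-q(z))/(z_0-z)$. Induction on monomials gives

$$
q(\bar L)\varphi(v)=q(z_0)\varphi(v)-\int Q(v,v')1_t(v')\,[\tilde q(L_t)\varphi](v')\,f(x,v')\,dv'.
$$

Markov's polynomial inequality states that $\|q'\|\le2K^2\|q\|/(b-a)$, and $\|\tilde q\|\le\|q'\|$ by the mean value theorem. The spectral theorem and the Cauchy–Schwarz inequality complete the proof. ∎

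### A.2 Lemma 2.1

Averaging over draws of the batches cannot increase the RMSE, so fix one draw and one arm.

Let $\mathcal F_k$ be generated by the types in the first $k$ batches and the link shocks among them. For $i$ in a later batch, its *$k$-record* consists of $\xi_i$ and its shocks with the first $k$ batches. These records are i.i.d. and independent of $\mathcal F_k$. Given $\mathcal F_k$, $\hat Y_k(i)$ is the same function of the $k$-record for every such $i$. Define

$$
U_k(\xi)=\mathbb E[\hat Y_k(i)\mid\mathcal F_k,\xi_i=\xi],
$$

$$
M_k=\sup_\xi\mathbb E[\hat Y_k(i)^2\mid\xi_i=\xi],\qquad D_k=\sup_\xi\mathbb V[\hat Y_k(i)\mid\xi_i=\xi].
$$

Put $\kappa=n/(m\lambda)=s^d/m$, so that $\kappa\le4K/\lambda$.

**Individual moments.** Condition on $\mathcal F_{k-1}$ and the $(k-1)$-record of $i$. The $m$ terms $W_{ij}1_t(V_j)(\hat Y_{k-1}(j)-\hat Y_{k-1}(i))$, $j\in I_k$, are then i.i.d. The conditional mean of $\hat Y_k(i)$ is

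$$
(1-\delta(\xi_i)/c_k)\hat Y_{k-1}(i)+G(1_tU_{k-1})(\xi_i)/c_k.\tag{7}
$$

By induction, $\mathbb E[\hat Y_k(i)\mid\xi_i]=\varphi_k(\xi_i)$.

Given $(\xi_i,\xi_j)$, the link $W_{ij}$ is independent of both values from round $k-1$. The conditional variance of $\hat Y_k(i)$, averaged given $\xi_i$, is therefore at most

$$
m(\kappa/c_k)^2s^{-d}\delta(\xi_i)\cdot4M_{k-1}\le C\kappa M_{k-1}.
$$

Let $\beta=\max_k\sup(|1-\delta/c_k|+\delta/c_k)$. Jensen's and Minkowski's inequalities applied to (7) yield

$$
M_k\le(\beta^2+C\kappa)M_{k-1},\qquad D_k\le\beta^2D_{k-1}+C\kappa M_{k-1},\tag{8}
$$

with $M_0\le1$ and $D_0=0$. In general $\beta\le C$, and $\beta=1$ when all $c_k=2b$.

**Aggregation.** Integrating (3) over the shocks of $i$ gives

$$
U_k(\xi)=U_{k-1}(\xi)+\frac{\kappa}{c_k}\sum_{j\in I_k}w(\xi,\xi_j)1_t(V_j)\big(\hat Y_{k-1}(j)-U_{k-1}(\xi)\big).
$$

Hence $\mathbb E[U_k\mid\mathcal F_{k-1}]=S_kU_{k-1}$, and $\int\omega_kU_k\,dP$ is a martingale. It starts at $\int\varphi_K\,dP$ and ends at $\mathbb E[\hat\theta_t\mid\mathcal F_K]$. Writing out its increments,

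$$
\hat\theta_t-\int\varphi_K\,dP=\sum_{k=1}^{K+1}\frac1m\sum_{j\in I_k}\big(\zeta_j-\mathbb E[\zeta_j\mid\mathcal F_{k-1}]\big).\tag{9}
$$

Here $\zeta_j=\hat Y_K(j)$ for $j\in I_{K+1}$, while for $j\in I_k$ with $k\le K$,

$$
\zeta_j=\frac{1_t(V_j)}{c_k}\Big[\hat Y_{k-1}(j)\,G\omega_k(\xi_j)-G(\omega_kU_{k-1})(\xi_j)\Big].
$$

Within batch $k$, the $\zeta_j$ are i.i.d. given $\mathcal F_{k-1}$. All summands in (9) are therefore orthogonal, and

$$
\mathbb V[\hat\theta_t]\le\frac{CK^2}{n}\max_k\|\omega_k\|_\infty^2\max_kM_k.
$$

Since $\bar\varphi_K=q_K(\bar L)Y$, Lemma A.1c) bounds the bias:

$$
\left|\int\varphi_K\,dP-\mathbb E[\mu_t(X)]\right|\le CK^2\|q_K\|+\|\varphi_K-\bar\varphi_K\|_\infty.\tag{10}
$$

Combining these bounds with (8) and Lemma A.1a)–b) proves (4) and (5). ∎

### A.3 Theorem 2.1

**Part a), upper bound.** Put $\Lambda=\ln n/\lambda$, which tends to infinity. Then $K_n\to\infty$ and $K_n=o(\ln n)$.

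Fix $\varepsilon\in(0,1)$ and take $K=\lfloor(1-\varepsilon)K_n\rfloor$. Under Chebyshev tuning, $q_K$ is the Chebyshev polynomial of $[a,b]$ normalized at zero, so $\|q_K\|=1/\cosh(\gamma K)$. Also,

$$
C^K=n^{o(1)},\qquad s=n^{1/d-o(1)},\qquad(1+K/\lambda)^K\le(2\Lambda)^K\le n^{1-\varepsilon+o(1)}.
$$

The last two terms of (4) are thus polynomially small. The first is $\exp\{-(1-\varepsilon+o(1))\gamma K_n\}$. Let $\varepsilon$ decrease to zero slowly.

**Part a), lower bound.** Fix a small $\varepsilon>0$ and set

$$
K=\lceil(1+\varepsilon)K_n\rceil,\qquad\alpha=\frac ab\cdot\frac{1+2\varepsilon}{1-2\varepsilon}<1,\qquad\gamma_\alpha=\ln\frac{1+\sqrt\alpha}{1-\sqrt\alpha}.
$$

*Step 1: imitating zero popularity.* Let $\alpha_0,\dots,\alpha_K$ be the extremal points of the degree-$K$ Chebyshev polynomial on $[\alpha,1]$. Let $l_0,\dots,l_K$ be their Lagrange basis. The signs of $l_j(0)$ alternate, as do the values $\pm1$ of the polynomial at these points. Evaluating the polynomial at zero therefore gives $\sum_j|l_j(0)|=\cosh(K\gamma_\alpha)$.

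Put $h=1/\cosh(K\gamma_\alpha)$, and let the signed measure $\nu$ place mass $h\,l_j(0)$ at $\alpha_j$. Then $\sigma=|\nu|$ is a probability measure on $[\alpha,1]$, and

$$
\int q\,d\nu=h\,q(0)\quad\text{whenever }\deg q\le K.\tag{11}
$$

*Step 2: two models.* Define laws $P_0,P_1$ for $(X,T,Y)$. Under both, $X$ is uniform and $p_1(x)=1/2+\varepsilon\cos2\pi x_1$. Under $P_0$, $Y$ is an independent fair coin. Under $P_1$, it is binary with

$$
\mathbb P[Y=1\mid X=x,T=t]=\frac12+\frac{(2t-1)\varepsilon-\cos2\pi x_1}{4}.
$$

Since $\mathbb E[\cos2\pi X_1\mid T=t]=(2t-1)\varepsilon$, where $X_1$ here denotes the first coordinate, the two laws have the same $(T,Y)$ marginal. Also, $|P_1-P_0|\le P_0$.

Let $V=(A,T,Y)$. For $j=0,1$, give $(A,X,T,Y)$ the law

$$
\Pi_j=\sigma\otimes P_0+\nu\otimes(P_j-P_0).
$$

This is a probability measure, under which $A$ has law $\sigma$ and is independent of $(X,T)$. Its $(X,T,Y)$ marginal is $(1-h)P_0+hP_j$.

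Draw the missing potential outcome independently from the other arm's outcome distribution given $X$. Then Assumption 2.1 holds. The CATE is identically $0$ under $\Pi_0$ and identically $h\varepsilon/2$ under $\Pi_1$.

Let $\bar A$ be the mean of $\sigma$, and take $g(u,v,v')=AA'\mathbf 1\{\|u\|\le r\}$. Choose $r$ so that the ball has volume $Q_0=b/[\bar A(1/2+\varepsilon)]$, which is at most $2b^2/a$. Assumptions 2.2 and 2.3 then hold for an $H$ that depends only on $a,b,d$.

The integral in Assumption 2.4a) is $Q_0p_t(x)\bar AA\in[a,b]$. The quadratic form in part b) is

$$
Q_0p_t(x)\bar A\,\min_{z\in\mathbb R}\mathbb E[A(\varphi-z)^2\mid x,t].
$$

Since $A\in[\alpha,1]$, it lies between $a\mathbb V[\varphi\mid x,t]$ and $b\mathbb V[\varphi\mid x,t]$. Both models are therefore admissible.

*Step 3: indistinguishability.* Let $\nu_0$ be the unit mass at $A=0$. Consider the auxiliary probability measures

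$$
\Pi_j'=(\sigma-\nu)\otimes P_0+h\,\nu_0\otimes P_j.
$$

By (11), $\Pi_j$ and $\Pi_j'$ have the same $(X,T,Y)$ marginal. They also have the same conditional moments of $A$ given $(X,T,Y)$, up to order $K$.

Let $n_i$ count the other individuals within distance $r/s$ of $X_i$. Given all types, the probability of any particular network is a polynomial of degree at most $n_i$ in $A_i$. The $A_i$ are independent given $(X_i,T_i,Y_i)_{i\le n}$. On the event $\{\max_in_i\le K\}$, the conditional law of $W$ is thus exactly the same under $\Pi_j$ and $\Pi_j'$.

The laws $\Pi_0'$ and $\Pi_1'$ differ only among individuals with $A=0$. These individuals have no friends, and their $(T,Y)$ has the same law under both. Hence $\Pi_0'$ and $\Pi_1'$ generate identical distributions of the data, even if $X_i$ is revealed for everyone with a friend.

The total variation distance between the data distributions under $\Pi_0$ and $\Pi_1$ is consequently at most

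$$
2\,\mathbb P[\max_in_i\ge K]\le2n\left(\frac{eQ_0\lambda}{K}\right)^K\le n^{-\varepsilon+o(1)},
$$

where the last step uses $K/\lambda\ge\Lambda/\ln\Lambda$. The two-point testing bound gives $\mathcal R_n\ge c\varepsilon h\ge c\varepsilon e^{-K\gamma_\alpha}$. Since $\gamma_\alpha\to\gamma$ as $\varepsilon\to0$, part a) follows.

**Part b).** The upper bound follows from (5), because $K^2/\lambda=o(\ln n)$.

For the lower bounds, let $V=(T,Y)$ with binary $Y$, let $X$ be uniform, and let $g(u)$ be the indicator of a centered ball of volume $a+b$. Potential outcomes are completed as in Step 2.

First take $p_1=\mu_0=1/2$, and compare $\mu_1=1/2$ with $\mu_1=1/2+c/\sqrt n$. Condition (2) holds and the network is uninformative. The Kullback–Leibler divergence is bounded, so $\mathcal R_n\ge cn^{-1/2}$.

Next, for a small fixed $\varepsilon$, take

$$
\operatorname{logit}p_1(x)=\varepsilon\sin2\pi x_1,\qquad\mu_0(x)=\mu_1(x)=\mu(x)=\tfrac14+\varepsilon\cos2\pi x_1.
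$$

The ATE is zero. Construct a second model with confounder $X'=X+\tau Ye_1$, where $\tau=1/s$ and $e_1$ is the first basis vector. Give it the link function $g(u-(y-y')e_1)$. For large $n$, the two models generate exactly the same observed data. For small $\varepsilon$ and large $n$, both satisfy (2) and Assumptions 2.1–2.3.

In the second model, the density at $(x,t,1)$ is $(p_t\mu)(x-\tau e_1)$, and the density at $(x,t,0)$ is unchanged. Its ATE is a smooth function of $\tau$. At $\tau=0$, the CATE vanishes and the derivative of $\mu_t$ in $\tau$ is $-(1-\mu)\,\partial_1(p_t\mu)/p_t$. The derivative of the ATE is therefore

$$
-\int\mu(1-\mu)\,\partial_1\operatorname{logit}p_1\,dx=-\frac{\pi\varepsilon^2}{2}\ne0.
$$

The two ATEs differ by at least $c/s$, so $\mathcal R_n\ge c/s$. ∎

### A.4 Theorem 2.2

Fix $t$. The rate conditions, (8), and Lemma A.1b) give

$$
M_k\le C,\qquad D_k\le CK^2/\lambda,\qquad\|\omega_k\|_\infty\le C.
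$$

By (10), the bias is $O(K^2/n+K^3s^{-\ell})=o(n^{-1/2})$.

**Linearization.** Define the uniformly bounded functions

$$
\chi_k=\frac{1_t}{2b}\big[\varphi_{k-1}G\omega_k-G(\omega_k\varphi_{k-1})\big]\quad(k\le K),\qquad\chi_{K+1}=\varphi_K.
$$

For $j\in I_k$, we have $\mathbb E[(\zeta_j-\chi_k(\xi_j))^2]\le CD_{k-1}$. By orthogonality, replacing $\zeta_j$ with $\chi_k(\xi_j)$ in (9) creates a mean square error of at most $CK^4/(n\lambda)=o(1/n)$. This bound survives averaging over draws of the batches.

For one draw, the remaining term is

$$
\sum_{k=1}^{K+1}\frac1m\sum_{j\in I_k}\big(\chi_k(\xi_j)-\mathbb E\chi_k\big).
$$

Its mean square is at most $CK^2/n$. Given the types, its mean is $n^{-1}\sum_i(\chi(\xi_i)-\mathbb E\chi)$, where $\chi=\sum_k\chi_k$. The average over $R$ draws differs from this conditional mean by at most $CK^2/(Rn)=o(1/n)$ in mean square.

**The influence function.** By (6) and Lemma A.1b), $\|\chi-\bar\chi\|_\infty\le CK^8s^{-\ell}\to0$. It remains to compute $\bar\chi$.

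Fix $(x,v)$ and $k\le K$, and put

$$
\psi(v')=Q(v,v')\big(\bar\varphi_{k-1}(x,v)-\bar\varphi_{k-1}(x,v')\big).
$$

Lemma A.1c) gives $\|\psi\|_\infty\le CK^2\rho^{k-1}$. Write $\bar S$ for the common value of the $\bar S_k$. Adjointness at fixed $x$ and a second use of Lemma A.1c) give

$$
\int\psi\,\bar\omega_k\,f(x,v')\,dv'=\int(\bar S^{K-k}\psi)\,f(x,v')\,dv'=f(x)\,\mathbb E[\psi\mid x,t]+O(K^4\rho^{K-1}).
$$

The leading term equals $\bar L\bar\varphi_{k-1}(x,v)/p_t(x)$. Since $\bar L\bar\varphi_{k-1}=2b(\bar\varphi_{k-1}-\bar\varphi_k)$,

$$
\bar\chi_k=\frac{1_t}{p_t}(\bar\varphi_{k-1}-\bar\varphi_k)+O(K^4/n).
$$

The sum over $k$ telescopes, and $\bar\varphi_K=\mu_t+O(K^2/n)$. Therefore

$$
\left\|\chi-\mu_t-\frac{1_t}{p_t}(Y-\mu_t)\right\|_\infty\to0.
$$

Replacing $\chi$ by this limit in a centered i.i.d. average costs $o_{L^2}(n^{-1/2})$. Subtracting the two arms proves the expansion, and the central limit theorem gives the limiting distribution. ∎

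### A.5 Theorem 2.3

Let $N(v;v')=\sum_{i\ne j}W_{ij}\mathbf 1\{V_i=v,V_j=v'\}$. Define the positive symmetric functions

$$
F_k(v_1,\dots,v_k)=\int\prod_{j=1}^kf(x,v_j)\,dx.
$$

Condition on the type of the central individual and apply (6) to indicators of values of $V$. This gives

$$
\frac{\mathbb E N(v;v')}{n\lambda}=Q(v,v')F_2(v,v')+O(s^{-\ell}+n^{-1}),
$$

$$
\frac{\mathbb E N(v;v',v'')}{n\lambda^2}=Q(v,v')Q(v,v'')F_3(v,v',v'')+O(s^{-\ell}+n^{-1}).
$$

Each count is a sum over trees with $k\in\{2,3\}$ vertices. Terms with disjoint vertices are independent. If two trees share a vertex, their union is connected and has $j\le2k-1$ vertices. It contains a spanning tree, whose links are all present with probability at most $(Cs^{-d})^{j-1}$. The variance of the count is thus at most $C\sum_{j\le2k-1}n\lambda^{j-1}=O(n\lambda^{2k-2})$. Both normalized counts lie within $O_p(n^{-1/2})$ of their means.

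By the symmetry of $F_3$, up to errors of order $O_p(n^{-1/2}+s^{-\ell})$,

$$
\frac{N(v;o,v')}{N(o;v,v')}=\frac{Q(v,v')}{Q(o,v')},\qquad\frac{N(v';o,o)}{N(o;o,v')}=\frac{Q(o,v')}{Q(o,o)}.
$$

Their product proves the claim for $\hat Q$. It follows that $N(v;v')/(n\lambda\hat Q(v,v'))$ estimates $Q(o,o)F_2(v,v')$ at the same rate.

Finally, summing over $v=(1,y)$ and $v'=(0,y')$,

$$
\sum F_2(v,v')=\int f^2p_1p_0\,dx,\qquad\sum(y-y')F_2(v,v')=\int f^2p_1p_0\,\mathrm{CATE}\,dx.
$$

Taking the ratio completes the proof. ∎
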